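# The Largest Basis Path Set of a Neural Network

Claude

*Autonomous unpublished manuscript*

**Abstract:** A basis path set of a neural network represents every input-output path by path additions and removals, and none of its members is represented by the others. The known constructions give $m-H$ paths, where $m$ counts the edges and $H$ the hidden nodes. This paper asks whether every basis path set has this size. The answer is yes up to depth 2 and no from depth 3 on. We give an asymptotic formula for the largest size, valid for arbitrary widths and arbitrary layer-skipping edges. For depth $L$, equal widths at least 2 and no skipping, the largest size is $(\frac12+o(1))(m-H)\ln L/\ln\ln L$. If all skipping edges are added, it is only $\Theta(m-H)$. The construction also shows that the best known bound on the sparsity of integer solutions of linear systems is asymptotically exact, even for 0-1 matrices.

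## 1 Introduction

The G-SGD algorithm of Meng et al. [1] trains a ReLU network through the values of $m-H$ basis paths. Zhu, Meng, Chen and Ma [2] defined basis path sets in graph theory, with path addition and path removal in place of linear algebra. They constructed one with $m-H$ paths for every fully connected network without edge skipping. Later work treats general skipping edges [3] and the rank of the path-lifting Jacobian on acyclic graphs [4].

In [2], $m-H$ is stated as the cardinality of the basis path set. However, paths can be added and removed but not divided, so the exchange argument of linear algebra is not available. Do all basis path sets of a network have the same cardinality? If not, how large can they be, and which feature of the architecture decides it? These questions do not seem to have been asked.

The closest results come from integer programming. Aliev, Averkov, De Loera and Oertel [5] bounded the number of generators needed for a lattice by counting prime factors of determinants. Dubey and Liu [6] studied systems $Ax=b$ with $n$ rows and integer coefficients bounded by $t$. They showed that if such a system has an integer solution, it has one with $O(n\ln(t\sqrt n)/\ln\ln(t\sqrt n))$ nonzero entries. Their examples need large coefficients and give only $O(n)$ when $t$ is bounded, whereas paths are 0-1 vectors. Superlinear families of 0-1 vectors are known when only relations with coefficients $0,\pm1$ are forbidden [7,8], but that is a weaker kind of independence. We start from Lindström's idea [7] of prescribing the leading coefficient of a Boolean function. The new step is to cancel a whole band of lower coefficients at almost no cost.

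This paper makes three contributions. 1) Basis path sets of different cardinalities first occur at depth 3, and we give an explicit example. 2) We determine the largest cardinality within an absolute constant factor for every architecture, and within a factor $1+o(1)$ whenever it is much larger than $m-H$. A hierarchical algorithm attains the bound. 3) We show that the worst-case sparsity in [6] is $(1+o(1))\,n\ln(t\sqrt n)/\ln\ln(t\sqrt n)$, uniformly in $t\ge1$.

## 2 Basic Knowledge

### 2.1 The network graph and path operations

A network $G=(V,E)$ of depth $L\ge1$ has nonempty layers $O^0,\dots,O^L$, and $O^l_i$ is the $i$-th node of layer $l$. All edges from each layer to the next are present. In addition, $G$ may have any set of forward edges that skip layers. We call $G$ *plain* if it has none. Put $r=m-H$.

Let $P$ be the set of paths from $O^0$ to $O^L$. We identify a path with its edge indicator vector in $\mathbb Z^E$. Write $\langle B\rangle$ for the set of integer combinations of $B$, and put $\Lambda=\langle P\rangle$.

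In [2], adding a path to a multigraph adds one copy of each of its edges, and removing it deletes one copy. Hence a path $p$ can be reached by finitely many such operations within $B$ exactly when $p\in\langle B\rangle$. Indeed, if all additions are performed first, every removal is legal. We then say that $B$ *represents* $p$.

### 2.2 Independent path set and basis path set

**Definition 1** (independent path set, basis path set) [2] A set $B\subseteq P$ is independent if no $p\in B$ lies in $\langle B\setminus\{p\}\rangle$. It is a basis path set if also $\langle B\rangle=\Lambda$.

Equivalently, $B$ is independent when no integer relation among its paths has a coefficient $\pm1$. Let $\beta(G)$ be the largest cardinality of a basis path set, and let $\beta^+(G)\ge\beta(G)$ be the largest cardinality of an independent path set. We estimate both, so our results also apply when basis path sets are defined as maximal independent sets, as in [3].

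**Definition 2** (witness) Let $X$ generate an abelian group. A witness for $x\in X$ is a homomorphism from this group to $\mathbb Z/\pi\mathbb Z$, for some prime $\pi$, that is nonzero on $x$ and zero on $X\setminus\{x\}$.

**Property 1** If $Y\subseteq P$ generates $\Lambda$, then deleting represented paths one at a time leaves a basis path set. No path that has a witness in $Y$ is ever deleted.

### 2.3 Cross edges and their levels

**Definition 3** (spine, cross edge) The spine is the path $p_*=(O^0_1,\dots,O^L_1)$. For each hidden node $v\in O^l$, the edge $(v,O^{l+1}_1)$ is direct. All other edges are cross edges. They form a set $F$ with $|F|=r$.

For a cross edge $e=(u,v)$ from layer $i$ to layer $j$, put
$$p_e=(O^0_1,\dots,O^{i-1}_1,u,v,O^{j+1}_1,\dots,O^L_1),\qquad \delta_e=p_e-p_*.$$
The first edge $e_*$ of the spine is a cross edge, and $p_{e_*}=p_*$.

**Definition 4** (cut, level) For $1\le l\le L$, the cut $C_l$ consists of the edges from a layer $i<l$ to a layer $j\ge l$. Given an ordering of the cuts, the level $k(e)$ of $e\in F$ is the position of the first cut that contains $e$. The ordering is *greedy* if each cut, at its turn, contains as many not yet covered cross edges as possible.

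Every path meets every cut exactly once. So a path contains at most one cross edge of each level.

For $x\ge1$, let $\kappa(x)$ be the largest $j\ge0$ such that the product of the first $j$ primes is at most $x$. By the prime number theorem, $\kappa(x)\sim\ln x/\ln\ln x$. Let $\varphi$ be the piecewise linear function on $[0,\infty)$ that takes the value $j$ at the logarithm of the product of the first $j$ primes. It is increasing and concave, its slope is at most $1/\ln2$, and $\kappa(x)=\lfloor\varphi(\ln x)\rfloor$. Hence
$$0\le\kappa(y)-\kappa(x)\le1+\log_2(y/x)\qquad(1\le x\le y).\tag{1}$$
Error terms are measured by $\varepsilon(x)=(\ln 2x)^{2/3}$. Implied constants are absolute unless a subscript says otherwise.

## 3 Cardinality of Basis Path Sets

This section finds the depth at which the cardinality starts to vary and then bounds it from above. The first lemma is a version of the constructions in [1,2].

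**Lemma 1** Restriction to $F$ is an isomorphism $\Lambda\to\mathbb Z^F$, and $\{p_e:e\in F\}$ is a $\mathbb Z$-basis of $\Lambda$. In particular, the smallest basis path set has $r$ paths.

**Proof:** Every element of $\Lambda$ has equal inflow and outflow at each hidden node. If it vanishes on $F$, induction on the layers shows that it vanishes on the direct edges too. So restriction is injective.

The path $p_e$ contains $e$, and its other cross edges end in lower layers than $e$ does. If $F$ is ordered by the layer in which an edge ends, the restrictions of the $p_e$ form a triangular matrix with unit diagonal. They are therefore a basis of $\mathbb Z^F$. ∎

**Lemma 2** If $L\le2$, every basis path set has exactly $r$ paths.

**Proof:** A path with one edge shares that edge with no other path, so it occurs in no relation. Any other path consists of an edge entering $O^1$ and an edge leaving $O^1$. Regard it as a link between these two edges in an auxiliary bipartite graph. The alternating sum around a cycle of links is zero, so an independent set gives a forest. Removing leaves shows that a forest is linearly independent. Hence every basis path set is a $\mathbb Z$-basis of $\Lambda$. ∎

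**Lemma 3** The plain network $G_0$ with widths $(2,5,2,3)$ has $m-H=19$, but it has a basis path set with 20 paths.

**Proof:** Here $m=26$ and $H=7$. Write $[x,u,v,y]$ for the path $(O^0_x,O^1_u,O^2_v,O^3_y)$. For each entry $y\to y'$ of the following table, put $[1,u,v,y]$ and $[2,u,v,y']$ into $B$.

| | $u=1$ | $u=2$ | $u=3$ | $u=4$ | $u=5$ |
|---|---|---|---|---|---|
| $v=1$ | $1\to2$ | $1\to2$ | $2\to1$ | $1\to3$ | $3\to1$ |
| $v=2$ | $1\to2$ | $2\to3$ | $1\to3$ | $3\to1$ | $3\to1$ |

The second path minus the first is $\Delta_{uv}=z_u+z'_v(y\to y')$, where
$$z_u=(O^0_2,O^1_u)-(O^0_1,O^1_u),\qquad z'_v(y\to y')=(O^2_v,O^3_{y'})-(O^2_v,O^3_y)$$
are elements of $\Lambda$.

Work modulo $\langle B\rangle$. The first row gives $z_1\equiv z_2\equiv-z_3$ and $z_4\equiv-z_5$. The second row gives $z_3\equiv z_1+z_2$ and $z_4\equiv z_5\equiv-z_3$. Thus $3z_1\equiv0$ and $2z_1\equiv0$, so all $z_u\equiv0$. The arrows of each row connect the three outputs, so all $z'_v(y\to y')\equiv0$ as well. Consequently all paths with the same $u,v$ are congruent. One of them lies in $B$, so $\langle B\rangle=\Lambda$.

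Give the five columns the weights $\alpha=(2,2,4,3,3)$. In each row, the weight of the arrows entering an output equals the weight of those leaving it. Therefore
$$\sum_{u=1}^5\alpha_u(\Delta_{u1}-\Delta_{u2})=0.\tag{2}$$
The relations among 20 generators of a lattice of rank 19 have rank 1. The coefficients of (2) have greatest common divisor 1, so every integer relation is an integer multiple of (2). No such multiple has a coefficient $\pm1$. ∎

**Lemma 4** Let $G$ be plain, with $L\ge3$ and all widths equal to $w\ge6$. Then $\beta(G)\ge r+N$, where $N=\lfloor L/3\rfloor\lfloor(w-1)/5\rfloor^2\ge r/500$.

**Proof:** In each layer choose $\lfloor(w-1)/5\rfloor$ disjoint blocks of five nodes off the spine. For each $0\le s<\lfloor L/3\rfloor$ and each pair $(i,j)$, place a copy of $G_0$ inside blocks $i,j,i,j$ of layers $3s,\dots,3s+3$. These $N$ copies are edge-disjoint. Let $F'\subseteq F$ consist of the 19 cross edges of each copy, taken with respect to the copy's own spine.

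Let $B$ contain the paths $p_e$ with $e\in F\setminus F'$, together with the 20 paths of each copy, extended through spine nodes at both ends. Then $|B|=r+N$.

The restriction of $p_e$ to $F'$ is the unit vector at $e$ if $e\in F'$, and zero otherwise. So the $p_e$ in $B$ generate the kernel of the restriction $\Lambda\to\mathbb Z^{F'}$. By Lemmas 1 and 3, the restrictions of the other paths generate $\mathbb Z^{F'}$. Hence $\langle B\rangle=\Lambda$.

In (2), the coefficients of the paths with a given first node sum to zero, and the same holds for last nodes. So (2) survives the extension. This gives $N$ relations with disjoint supports, each with coprime coefficients. The relations of $B$ have rank $N$, so these generate all of them. Thus $B$ is independent.

Finally, $\lfloor L/3\rfloor\ge L/5$, $\lfloor(w-1)/5\rfloor\ge w/10$ and $r\le Lw^2$. ∎

We turn to the upper bound. Its first step is the group argument of [5]. To capture the architecture, we then estimate every partial product of the invariant factors, in addition to the determinant.

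**Lemma 5** For every network and every ordering of its cuts,
$$\beta^+(G)\le\sum_{e\in F}\Big[\kappa\big(\sqrt{k(e)}\big)+3+\log_2\ln\big(2k(e)\big)\Big].$$

**Proof:** Let $B$ be independent. Choose a maximal linearly independent subset $B_0\subseteq B$ and extend it to a set $B_1$ of $r$ linearly independent paths. Let $A$ be the matrix whose columns are the restrictions of $B_1$ to $F$. Let $\sigma_1\mid\dots\mid\sigma_r$ be the diagonal entries of its Smith normal form. An element of $\langle B_1\rangle$ in the rational span of $B_0$ lies in $\langle B_0\rangle$. So $T=\langle B\rangle/\langle B_0\rangle$ embeds in $\Lambda/\langle B_1\rangle\cong\bigoplus_i\mathbb Z/\sigma_i\mathbb Z$.

First, for each prime $\pi$ choose paths of $B\setminus B_0$ whose images form a basis of $T/\pi T$. Together the chosen paths generate $T$, because every proper subgroup lies in a subgroup of prime index. By independence they are all of $B\setminus B_0$. The space $T/\pi T$ has the same dimension as the $\pi$-torsion of $T$, which is at most the number of $\sigma_i$ divisible by $\pi$. Since $\sigma_i$ has at most $\kappa(\sigma_i)$ distinct prime factors,
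$$|B|\le r+\sum_{i=1}^r\varphi(\ln\sigma_i).\tag{3}$$

Secondly, order the rows of $A$ so that their levels are $k_1\le\dots\le k_r$, and put $y_i=\ln(2\sqrt{k_i}\ln 2k_i)>0$. The first $j$ rows are linearly independent, so they contain a nonsingular $j\times j$ submatrix. Its determinant is a multiple of $\sigma_1\cdots\sigma_j$. Divide its $i$-th row by $\sqrt{k_i}\ln2k_i$. A path has at most one cross edge of each level, so each column now has squared length at most
$$\sum_{k\ge1}\frac1{k\ln^22k}\le\frac1{\ln^22}+\frac1{\ln2}<4.$$
Hadamard's inequality gives
$$\sum_{i\le j}\ln\sigma_i\le\sum_{i\le j}y_i\qquad(1\le j\le r).$$

Thirdly, let $\gamma_i$ be the right derivative of $\varphi$ at $y_i$, and put $\gamma_{r+1}=0$. The sequence $\gamma_i$ is nonincreasing. Concavity and summation by parts give
$$\sum_i\big(\varphi(\ln\sigma_i)-\varphi(y_i)\big)\le\sum_i\gamma_i(\ln\sigma_i-y_i)=\sum_j(\gamma_j-\gamma_{j+1})\sum_{i\le j}(\ln\sigma_i-y_i)\le0.$$
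The slope bound gives $\varphi(y_i)\le\kappa(\sqrt{k_i})+2+\log_2\ln2k_i$. Substituting in (3) completes the proof. ∎

## 4 Hierarchical Algorithm to find a large basis path set

The construction has two levels. The lower level finds a generating set of $\mathbb Z^n$ consisting of 0-1 vectors, many of which have witnesses. The upper level divides the network into parts in which every 0-1 vector is realized by a path.

We begin with the lower level. Every function $\{0,1\}^d\to\mathbb Z$ is a unique integer combination of the monomials $x^S=\prod_{i\in S}x_i$, where $S\subseteq[d]=\{1,\dots,d\}$.

**Lemma 6** Let $g,s,c$ be integers with $0\le g<s$ and $0\le c\le2^{s-2}/(8s)^g$. There is a function $f:\{0,1\}^s\to\{0,1\}$ of the form
$$f=c\,x_1\cdots x_s+(\text{terms of degree less than }s-g).$$

**Proof:** Assume $c\ge1$. For a nonempty $U\subseteq[s]$, a *$U$-subcube* is obtained by fixing the coordinates in $U$. Its indicator is a product of factors $x_i$ or $1-x_i$ over $i\in U$. So it equals $\pm x^U$ plus proper divisors of $x^U$, and all its coefficients lie in $\{0,\pm1\}$. The $U$-subcubes are pairwise disjoint, and each sign occurs for $2^{|U|-1}$ of them.

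We build $f$ as a sum of indicators of disjoint subcubes. In stage 0, take $c$ single points of positive sign. In stage $j=1,\dots,g$, consider each $U$ of size $s-j$. If the current coefficient of $x^U$ is $a$, add $|a|$ $U$-subcubes of the opposite sign, each disjoint from everything taken so far. This cancels $x^U$ and changes no other coefficient of degree at least $s-j$. It remains to show that the required subcubes exist.

Let $N_j$ be the number of subcubes required in stage $j$. A subcube from stage $i<j$ has at most $s^{j-i}$ monomials of degree $s-j$. Thus $N_0=c$ and $N_j\le\sum_{i<j}N_is^{j-i}$, and induction gives $N_j\le c(2s)^j$. A subcube of stage $j$ has $2^j$ points. So the number of covered points never exceeds
$$\sum_{j=0}^gc(4s)^j<2c(4s)^g\le2^{s-g-1}.$$
At each step there are $2^{s-j-1}\ge2^{s-g-1}$ disjoint candidates of the required sign. At least one contains no covered point. ∎

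The next lemma combines these functions with the numbers $Q/\pi$, where $Q$ is a product of distinct primes. Such numbers are the matrix entries in the examples of [6]. Here they appear only as coefficients of monomials, so the entries stay small.

**Lemma 7** Let $n=2^d$ with $d$ at least a suitable absolute constant, and let $t\ge1$ be an integer. There is a generating set $X\subseteq\{0,\dots,t\}^n$ of $\mathbb Z^n$ in which at least
$$n\,(1-2/d^2)\big(\kappa(t\sqrt n)-O(d^{2/3})\big)$$
vectors have witnesses.

**Proof:** Identify $\mathbb Z^n$ with the integer functions on $\{0,1\}^d$. Put
$$\tau=\big\lceil\sqrt{d\ln d}\,\big\rceil,\qquad W=\{S\subseteq[d]:\ d/2-\tau\le|S|\le d/2+\tau\},\qquad M=\Big\lfloor\frac{2^{d/2-\tau-2}}{(8d)^{2\tau}}\Big\rfloor.$$
Hoeffding's inequality gives $|W|\ge n(1-2e^{-2\tau^2/d})\ge n(1-2/d^2)$. For large $d$ we have $M\ge2$, $d/2-\tau>2\tau$ and $\log_2(\sqrt n/M)=O(d^{2/3})$.

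Let $Q\le tM$ be the product of the first $\kappa(tM)$ primes. Fix $S\in W$ and a prime $\pi\mid Q$. Write $Q/\pi$ as a sum of $t$ integers in $[0,M]$. Apply Lemma 6 to each of them, in the variables of $S$ and with $g=2\tau$, and add the resulting functions. The sum has values in $\{0,\dots,t\}$. Since $|S|-2\tau\le d/2-\tau$, it has the form
$$f_{S,\pi}=\frac Q\pi\,x^S+(\text{an integer combination of monomials }x^U\text{ with }U\notin W).\tag{4}$$

Let $X$ consist of all $f_{S,\pi}$ and all $x^U$ with $U\notin W$. The numbers $Q/\pi$ have greatest common divisor 1. By (4), $\langle X\rangle$ contains every monomial, so $X$ generates $\mathbb Z^n$.

Again by (4), the coefficient of $x^S$ modulo $\pi$ is nonzero on $f_{S,\pi}$ and zero on every other member of $X$. So $|W|\,\kappa(tM)$ vectors have witnesses. By (1), $\kappa(tM)\ge\kappa(t\sqrt n)-O(d^{2/3})$. ∎

Let $X_n\subseteq\{0,1\}^n$ denote this set for $t=1$. For the finitely many smaller powers of two, let $X_n$ be the set of unit vectors. Then, for every power of two $n$, the number of vectors of $X_n$ with witnesses is at least
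$$n\big[\kappa(\sqrt n)-O(\varepsilon(n))\big].\tag{5}$$

We now pass to the upper level.

**Definition 5** (chain) For an edge $e$ from layer $i$ to layer $j$, put $I(e)=\{i,\dots,j+1\}$. A chain is a set $D\subseteq F\setminus\{e_*\}$ whose intervals $I(e)$ are pairwise disjoint.

**Property 2** If $D$ is a chain and $x\in\{0,1\}^D$, then $p(D,x)=p_*+\sum_{e\in D}x_e\delta_e$ is a path. Indeed, $p_e$ is back on the spine at layer $j+1$. The next edge of the chain starts in a layer $i'\ge j+2$, so its detour leaves the spine no earlier than layer $i'-1\ge j+1$.

**Lemma 8** Suppose $F'\subseteq F\setminus\{e_*\}$ has at most $a$ edges in each cut. For every $n\ge1$, all but at most $3a(n-1)$ edges of $F'$ can be partitioned into chains of size $n$.

**Proof:** If $l\in I(e)$, then $e$ lies in $C_{l-1}$, $C_l$ or $C_{l+1}$. So each integer lies in at most $3a$ of the intervals. Color the intervals in order of their left ends, always using the first available color. This uses at most $3a$ colors, and each color class is a chain. Cut each class into pieces of size $n$, leaving at most $n-1$ edges. ∎

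**Lemma 9** Let $\mathcal D$ be a family of disjoint chains whose sizes are powers of two, and put
$$Y(\mathcal D)=\{p_e:\ e\in F\text{ lies in no chain of }\mathcal D\}\cup\{p(D,x):\ D\in\mathcal D,\ x\in X_{|D|}\}.$$
Then $Y(\mathcal D)$ generates $\Lambda$. Every basis path set contained in it has at least
$$\sum_{D\in\mathcal D}|D|\Big[\kappa\big(\sqrt{|D|}\big)-O(\varepsilon(|D|))\Big]$$
paths.

**Proof:** By Lemma 1, $p_*$ and the $\delta_e$ with $e\ne e_*$ form a $\mathbb Z$-basis of $\Lambda$. The set $Y(\mathcal D)$ contains $p_*$, and $X_{|D|}$ generates $\mathbb Z^D$. So $\langle Y(\mathcal D)\rangle$ contains this basis.

Identify $\mathbb Z^D$ with the span of the $\delta_e$ for $e\in D$. Extend a witness for $x\in X_{|D|}$ by zero on the other basis vectors. The extension is a witness for $p(D,x)$ in $Y(\mathcal D)$. The bound follows from (5). ∎

**Algorithm LBPS** (large basis path set)

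**Input:** Network $G$

**Output:** Basis path set $B$

*% Step 1. (The upper level) %*

1. Order the cuts greedily and compute the levels $k(e)$.
2. **For** each $j\ge0$ with $2^j\le L$ do
   - Let $F_j=\{e\in F\setminus\{e_*\}:2^j\le k(e)<2^{j+1}\}$.
   - Let $n_j$ be the largest power of two not exceeding $\max\{1,2^j/(j+1)^3\}$.
   - Extract chains of size $n_j$ from $F_j$ as in Lemma 8.
3. Let $\mathcal D$ be the family of all extracted chains.

*% Step 2. (The lower level) %*

4. Construct the sets $X_{n_j}$ and put $B=Y(\mathcal D)$.
5. **While** some $p\in B$ lies in $\langle B\setminus\{p\}\rangle$, delete $p$. Output $B$.

**Theorem 1** Let $G$ be any network, with levels taken from any greedy ordering of its cuts. Then $\beta(G)$, $\beta^+(G)$ and the cardinality of the output of Algorithm LBPS are each equal to
$$\sum_{e\in F}\kappa\big(\sqrt{k(e)}\big)+O\Big(\sum_{e\in F}\big(\ln2k(e)\big)^{2/3}\Big).$$

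**Proof:** By Lemma 9 and Property 1, the output $B$ is a basis path set. So $|B|\le\beta(G)\le\beta^+(G)$, and Lemma 5 gives the upper bound. We prove the lower bound for $|B|$.

Let $a_k$ be the number of cross edges of level $k$. Because the ordering is greedy, every cut contains at most $a_k$ cross edges of level at least $k$. In particular $a_1\ge a_2\ge\cdots$, so $ka_k\le r$. Thus $F_j$ has at most $r/2^j$ edges in each cut.

First consider the edges that lie in no chain. By Lemma 8, at most $3r/(j+1)^3$ of them belong to $F_j$, and each of these has $\kappa(\sqrt{k(e)})\le j+1$. The edge $e_*$ has level at most $r$. So all these edges together contribute $O(r)$ to the main sum. This is within the error term, because $\varepsilon(k)\ge\varepsilon(1)>0$.

Next consider an edge $e\in F_j$ that lies in a chain. We have $n_j\le k(e)\le4(j+1)^3n_j$ and $\varepsilon(k(e))\ge((j+1)\ln2)^{2/3}$. By (1),
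$$\kappa(\sqrt{n_j})-O(\varepsilon(n_j))\ge\kappa\big(\sqrt{k(e)}\big)-O\big(\varepsilon(k(e))\big).$$
Summing over these edges and applying Lemma 9 gives the lower bound. ∎

Write $\Psi(G)$ for the main sum in Theorem 1. Since $\varepsilon(k)=o(\kappa(\sqrt k))$, the error is at most $\eta\Psi(G)+O_\eta(r)$ for every $\eta>0$. Together with $\beta(G)\ge r$, this gives $\beta(G)=\Theta(r+\Psi(G))$ for all networks. It also gives $\beta(G)\sim\Psi(G)$ whenever $\beta(G)/r\to\infty$.

**Corollary 1**

(a) Fix $K$ and suppose that every cut contains at most $Kr/L$ cross edges. Then, as $L\to\infty$,
$$\beta(G)=\Big(\frac12+o(1)\Big)(m-H)\frac{\ln L}{\ln\ln L}.$$
This holds, uniformly in $w$, for networks of equal width $w\ge2$ whose skipping edges have bounded length.

(b) Let all widths equal $w\ge2$, and let $G$ consist of all edges between layers at distance at most $R$, where $1\le R\le L$. Then
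$$\beta(G)=(m-H)\Big[\kappa\big(\sqrt{L/R}\big)+O\big(\varepsilon(L/R)\big)\Big].$$
In particular, $\beta(G)=\Theta(m-H)$ when $R=L$.

**Proof:** Suppose that every cut has at most $Kr/\lambda$ cross edges, where $\lambda\ge1$. Since $e_*\in C_1$, we have $\lambda\le Kr$. Let $n$ be the largest power of two not exceeding $\max\{1,\lambda/\log_2(2\lambda)\}$. Lemma 8 puts all but $1+3Kr/\log_2(2\lambda)$ cross edges into chains of size $n$. Since $\kappa(\sqrt\lambda)\le\log_2(2\lambda)$, Lemma 9 and (1) give
$$\beta(G)\ge r\big[\kappa(\sqrt\lambda)-O_K(\varepsilon(\lambda))\big].\tag{6}$$

For (a), use (6) with $\lambda=L$, and use Lemma 5 with $k(e)\le L$. If all widths equal $w\ge2$, then $r\ge Lw^2/2$. If also no edge is longer than $R$, a cut has at most $w^2R^2$ edges, so $K=2R^2$ works.

For (b), put $\lambda=L/R$. We have $m\ge w^2RL/2$ and $H\le m/2$, so $r\ge w^2RL/4$. Hence (6) applies with $K=4$.

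For the upper bound in (b), order the cuts $C_l$ by decreasing power of two dividing $l$. An edge of length $\ell$ lies in $\ell$ consecutive cuts. One of their indices is divisible by $2^{\lfloor\log_2\ell\rfloor}$, so $k(e)\le2L/\ell=\lambda\cdot2R/\ell$. By (1), its term in Lemma 5 is at most $\kappa(\sqrt\lambda)+O(\varepsilon(\lambda)+\ln(2R/\ell))$. There are at most $w^2L$ edges of each length, and $w^2L\sum_{\ell\le R}\ln(2R/\ell)=O(w^2LR)=O(r)$. ∎

The lower level has a consequence of its own. Following [6], let $h(n,t)$ be the maximum support size of a sparsest integer solution of $Ax=b$. The maximum is over all systems that are solvable in integers and whose integer matrix $A$ has $n$ rows and entries of absolute value at most $t$.

**Corollary 2** As $n\to\infty$, uniformly in the integer $t\ge1$,
$$h(n,t)=(1+o(1))\,n\,\frac{\ln(t\sqrt n)}{\ln\ln(t\sqrt n)}.$$
For $t=1$, the value $(\frac12+o(1))\,n\ln n/\ln\ln n$ is attained by 0-1 matrices.

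**Proof:** Let $\pi_i$ be the $i$-th prime. By [6, Corollary 8], $\pi_2\pi_3\cdots\pi_{\lfloor h(n,t)/n\rfloor}\le t\sqrt n$. So $\lfloor h(n,t)/n\rfloor\le\kappa(2t\sqrt n)$, which gives the upper bound.

For the lower bound, put $d=\lfloor\log_2(n/\ln n)\rfloor$. Let $A$ be block diagonal, with $\lfloor n/2^d\rfloor$ blocks whose columns form the set $X$ of Lemma 7, and an identity block on the remaining $o(n)$ rows. Since $d^{2/3}=o(\kappa(\sqrt n))$, Lemma 7 and (1) show that at least $(1-o(1))\,n\,\kappa(t\sqrt n)$ columns have witnesses. Let $b$ be their sum. Each witness is nonzero on $b$ and vanishes on all columns but its own. So every integer solution uses all these columns. ∎

Our reading of the path operations allows a path to be used repeatedly. The lower bounds do not depend on this. If each path may be used only once, our sets remain independent. Any maximal independent superset then represents every path, because a relation with coefficients $0,\pm1$ can be solved for any of its terms.

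## 5 Conclusion

Under the graph-theoretic definition, $m-H$ is the smallest cardinality of a basis path set, and from depth 3 on it need not be the only one. The largest cardinality is governed by how quickly the cuts cover the cross edges. For deep plain networks of equal width at least 2, it exceeds $m-H$ by a factor asymptotic to $\ln L/(2\ln\ln L)$. Adding all edges of length at most $R$ replaces $L$ by $L/R$.

This matters when basis paths are used as coordinates, as in G-SGD. A basis path set with more than $m-H$ members satisfies an integer relation. Its path values then satisfy a multiplicative identity and cannot be updated freely, so a search that discards represented paths should also check the cardinality of its result. For fixed depth $L\ge3$ and large equal widths, Lemmas 4 and 5 place $\beta(G)/(m-H)$ for plain networks between two constants greater than 1. We have not determined its exact value.

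## Appendix A

Table 1: Notations

| Notation | Description |
|---|---|
| $r=m-H$ | number of edges minus number of hidden nodes |
| $\langle B\rangle$, $\Lambda$ | integer span of $B$, and of all paths |
| $\beta(G)$, $\beta^+(G)$ | largest size of a basis path set, and of an independent path set |
| $p_*$, $e_*$ | the spine and its first edge |
| $F$ | set of cross edges |
| $p_e$, $\delta_e$ | path that leaves the spine only to use $e$, and $p_e-p_*$ |
| $C_l$, $k(e)$ | the $l$-th cut, and the level of $e$ |
| $\kappa(x)$ | largest number of distinct primes with product at most $x$ |
| $\varphi$ | concave function with $\kappa(x)=\lfloor\varphi(\ln x)\rfloor$ |
| $\varepsilon(x)$ | $(\ln2x)^{2/3}$ |
| $X_n$ | generating set of $\mathbb Z^n$ by 0-1 vectors, satisfying (5) |
| $p(D,x)$ | path that takes the detours of chain $D$ selected by $x$ |
| $\Psi(G)$ | $\sum_{e\in F}\kappa(\sqrt{k(e)})$ for a greedy ordering |
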